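# The Price of Asynchrony when Data is Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asynchronous stochastic optimization of nonsmooth convex losses on sparse data. Existing guarantees for AdaGrad-type methods multiply the regret of each frequent feature by a power of the delay $m$. We give a lock-free algorithm that attains the delay-free minimax regret up to a numerical constant, plus an additive cost of delay that stays bounded as the number of steps grows and does not involve the dimension. When all features have the same scale, this cost is $m\,\mathbb E|S|^{5/4}$ up to a factor $\log m$, where $S$ is the support of one sample. We also prove a lower bound for every distribution of supports and every choice of feature scales. Together, the bounds determine the minimax regret for all delays and horizons, up to logarithmic factors in the cost of delay.

## 1 Introduction and problem setting

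We consider the sparse stochastic optimization problem of Duchi, Jordan, and McMahan [10]. Let $\mathcal X=[-R,R]^d$, let $\xi\in\mathbb R^d$ have distribution $P$, and let each loss $F(\cdot;\xi)$ be convex on $\mathcal X$. The problem is

$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E[F(x;\xi)].\tag{1}$$

Other product domains inside this cube reduce to it by a coordinatewise affine map. Losses are accessed through a measurable choice of subgradients $g(x;\xi)\in\partial F(x;\xi)$, and sparsity means that

$$\operatorname{supp}g(x;\xi)\subset S:=\operatorname{supp}\xi.\tag{2}$$

We write $p_j=P(j\in S)$ and let $M_j>0$ bound the size of $g_j$. At step $t$, a processor evaluates a subgradient for a fresh sample $\xi^t$ at a point $x(t)$. The results of the preceding $m\ge1$ steps may be unavailable to it. With $x^*$ a minimizer of $f$, we measure performance by the regret

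$$\mathrm{Reg}_T:=\sum_{t=1}^T\mathbb E\big[F(x(t);\xi^t)-F(x^*;\xi^t)\big].$$

Without delays, the optimal regret has order

$$\mathsf{Stat}:=R\sum_{j=1}^dM_j\min\big\{p_jT,\sqrt{p_jT}\big\}.$$

The main theorem of [10], Theorem 5, bounds the regret of AsyncAdaGrad. In terms of $p_j$ and $M_j$, it gives at best

$$\mathcal O(1)\,R\sum_{j=1}^dM_j\min\Big\{p_jT,\ \sqrt m+(1+mp_j)\sqrt{p_jT}\Big\}.\tag{3}$$

Later work developed delay-adaptive stepsizes [12, 16], general constraints [13], and asynchronous mini-batching [2]. Applied coordinate by coordinate, such techniques reduce the factor $1+mp_j$ to its square root, which leads to regret of order

$$\mathsf{Stat}+R\sum_{j=1}^dp_jM_j\min\{T,\sqrt{mT}\}.\tag{4}$$

Consider text data, where each document is short but a few words occur in a constant fraction of documents. Both (3) and (4) charge these words at least $\sqrt{mT}$ when $T\ge m$. For smooth losses, delay is known to have only an additive effect [1, 6, 15]. For nonsmooth losses, randomized smoothing [9] and its refinements [3, 4] permit parallel speedups, but their bounds contain powers of the dimension $d$. Smoothing methods with milder dimension dependence use an explicit max-structure [11] or small local subdifferentials [8].

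We show that sparsity alone removes the dimension. Number the features so that $M_1\ge\dots\ge M_d$, let $\mathrm{rk}_S(j):=|S\cap\{1,\dots,j\}|$ be the rank of feature $j$ *within its sample*, and define

$$\mathsf{Del}:=R\,\mathbb E\sum_{j\in S}M_j\min\Big\{T,\ \sqrt{mT},\ m\,\mathrm{rk}_S(j)^{1/4}\Big\}.\tag{5}$$

For every distribution of $S$, we prove that the minimax regret is $\mathsf{Stat}+\mathsf{Del}$, up to constants in the first term and logarithms in the second. Our upper bound is never larger in order than (4), and its delay term stops growing with $T$.

Section 2 gives the lower bound, which requires a new hard function whose partial derivatives are all small. Section 3 gives the algorithm, which smooths each feature at a scale determined by its rank. Proofs are in the appendices.

**Notation.** The symbols $c$ and $C$ denote positive numerical constants. We write $[a]_+=\max\{a,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator. We let $s\ge1$ be the largest possible value of $|S|$ and set

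$$L:=5\log(10\min\{T,ms\}).$$

## 2 Minimax regret for sparse optimization with delays

Fix a distribution $Q$ on subsets of $\{1,\dots,d\}$. An *instance* is a triple $(P,F,g)$ satisfying (2), with $S\sim Q$ and $|g_j(x;\xi)|\le M_j$ for all $x,\xi,j$. An *algorithm* knows $Q$, the $M_j$, $m$, and $T$. It chooses $x(t)\in\mathcal X$ using private randomness, the supports $S^1,\dots,S^t$, and the loss values and subgradients from steps $\tau\le t-m-1$. The minimax regret is

$$\mathfrak R^*(Q):=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\mathrm{Reg}_T.$$

We reveal the current support $S^t$ because a processor typically inspects it to decide which coordinates to read. Our lower bound therefore also covers algorithms that choose $x(t)$ before sampling.

**Proposition 1.** *For every $Q$, all $M_1\ge\dots\ge M_d>0$, and all $m,T\ge1$,*

$$\mathfrak R^*(Q)\ \ge\ c\,\big(\mathsf{Stat}+L^{-7/4}\,\mathsf{Del}\big).$$

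*In addition, $\mathfrak R^*(Q)\ge R\min\{m,T\}\sum_jp_jM_j$.*

The proof is in Appendix A. At least half the elements of $S$ have rank at least $|S|/2$, so the bound simplifies when the features share a scale.

**Corollary 2.** *If $M_j\equiv M$, then*

$$\mathfrak R^*(Q)\ge c\,\mathsf{Stat}+\frac{cRM}{L^{7/4}}\,\mathbb E\Big[|S|\min\big\{T,\sqrt{mT},m|S|^{1/4}\big\}\Big].$$

The proof follows Nemirovski's idea [17] of hiding random directions so that a round of parallel queries reveals only one. Bubeck et al. [3] added a "wall" that extends this argument to about $\sqrt n$ rounds on the Euclidean ball in dimension $n$. The non-Euclidean lower bounds [7, 17, 18] concern a norm of the gradient, and on the cube they reach about $n^{1/3}$ rounds. We need a bound on every entry of the gradient. Our function has partial derivatives of size $\mathcal O(1/n)$ on $[-1,1]^n$ and, up to logarithms, forces error $k^{-1/2}$ for $k\le\sqrt n$ rounds. Its copies on different supports share a minimizer, so they can be combined for any $Q$.

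## 3 Asynchronous optimization with sparse smoothing

### 3.1 Smoothed asynchronous AdaGrad

The algorithm builds on three known ideas: interleaved copies of a mini-batch method [6, 21], randomized smoothing with decreasing radius [9], and acceleration by averaging the iterates of an optimistic online learner [5, 14]. The new ingredients are the smoothing radii and a diagonal bound on the curvature they produce.

Each sample receives a vector of *labels* $r=r(S)\in[1,\infty)^d$. The main choice is $r_j=\max\{1,\mathrm{rk}_S(j)\}$, which we call the *rank labels*. We also allow *fixed labels*, which do not depend on $S$. Define

$$\lambda_k(a):=\frac{\min\{\sqrt k,a^{1/4}\}}{k},\qquad \rho_{k,j}:=\min\{1,32\lambda_k(r_j)\}.\tag{6}$$

Step $t$ belongs to *stage* $k(t)=\lceil t/(2m)\rceil$ and to one of two *lanes*, according to the parity of $\lceil t/m\rceil$. Thus a stage of a lane consists of $m$ consecutive steps. Each lane has its own shared vectors $h_1,h_2,\dots$, initially zero. With $h_0=y_0=0$ and $V_{k,j}:=\sum_{l=1}^kl^2(h_{l,j}-h_{l-1,j})^2$, these vectors determine

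$$\begin{aligned}u_k&:=\operatorname*{argmin}_{u\in\mathcal X}\Big\{\Big\langle\sum_{l<k}l\,h_l+k\,h_{k-1},\,u\Big\rangle+\frac1{2R}\sum_j\sqrt{V_{k-1,j}}\,u_j^2\Big\},\\ y_k&:=\frac{k-1}{k+1}\,y_{k-1}+\frac2{k+1}\,u_k,\end{aligned}\tag{7}$$

where ties are broken by least norm. Every processor repeats the following.

1. Atomically increment a shared counter to obtain $t$. Set $k=k(t)$ and use the lane of $t$.
2. Sample $\xi^t\sim P$. Independently, draw $Z^t$ with i.i.d. coordinates of density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$.
3. Set $y(t)=y_k$ and $x_j(t)=(1-\rho_{k,j})\,y_{k,j}+\rho_{k,j}RZ^t_j$. Compute $g=g(x(t);\xi^t)$.
4. For each $j\in S^t$, atomically add $(1-\rho_{k,j})g_j/m$ to $h_{k,j}$.

All points lie in $\mathcal X$, and there is no stepsize to tune. The recursion (7) is coordinatewise, so a processor needs $y_k$ and $Z^t$ only on $S^t$.

### 3.2 Convergence guarantees

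We make one assumption about the schedule and one about the data.

**Assumption A.** *When step $t$ reads memory, every step $\tau\le t-m-1$ has finished writing. The pairs $(\xi^t,Z^t)$ are i.i.d.*

Under Assumption A, the vectors $h_1,\dots,h_{k-1}$ read at step $t$ are complete. The iterates therefore do not depend on the schedule, which may even be chosen with knowledge of the samples.

**Assumption B.** *For all $j$, all $x\in\mathcal X$, and all $a\ge1$,*

$$\mathbb E\big[g_j(x;\xi)^2\mid r,\ j\in S\big]\le M_j^2\qquad\text{and}\qquad\mathbb E\big[\,|\{i\in S:r_i\le a\}|\ \big|\ r,\ j\in S\big]\le a.$$

The second condition always holds for the rank labels and for the fixed labels $r_j=j$. The first holds whenever $|g_j|\le M_j$. For fixed labels, it is Assumption C of [10], and $x(t)$ can be chosen before sampling. The following theorem thus applies, in particular, under the hypotheses of [10, Theorem 5].

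**Theorem 3.** *Let Assumptions A and B hold. For every $T\ge1$,*

$$\mathrm{Reg}_T\le C\,\mathsf{Stat}+CR\,\mathbb E\sum_{j\in S}M_j\min\Big\{T,\ \sqrt{mT},\ m\,r_j^{1/4}\log(e+mp_j)\Big\}.\tag{8}$$

*The same bound holds for $\sum_{t\le T}\mathbb E[f(y(t))-f(x^*)]$. Moreover,*

$$\mathbb E[f(y(T))-f(x^*)]\le C\,\frac{\mathsf{Stat}}T+CR\,\mathbb E\sum_{j\in S}M_j\min\Big\{1,\ \sqrt{\frac mT},\ \frac{m\,r_j^{1/4}}T\Big\}.\tag{9}$$

We prove the theorem in Appendix B. Taking the rank labels and applying Proposition 1 gives the minimax rate.

**Corollary 4.** *For every support distribution $Q$, all scales $M_j$, and all $m,T\ge1$,*

$$c\,\big(\mathsf{Stat}+L^{-7/4}\,\mathsf{Del}\big)\ \le\ \mathfrak R^*(Q)\ \le\ C\,\big(\mathsf{Stat}+\log(e+\min\{m,T\})\,\mathsf{Del}\big).$$

In each of the following cases, fixed labels attain this rate.

**Only the marginals are specified.** Let $M_j\equiv M$ and $p_1\ge p_2\ge\cdots$, and take $r_j=j$. Whatever the dependence among features,

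$$\mathrm{Reg}_T\le C\,\mathsf{Stat}+CRM\,m\log(e+m)\sum_jp_j\,j^{1/4}.$$

The nested supports $S=\{j:U\le p_j\}$, with $U$ uniform on $[0,1]$, have $\mathrm{rk}_S(j)=j$ for $j\in S$. Hence (8) is minimax optimal, up to logarithms, over distributions with these marginals.

For the power law $p_j=j^{-\alpha}$, the cost of delay is $\mathcal O_\alpha(RMm\log(e+m))$ once $\alpha>5/4$. If $\alpha>2$ and $T\ge m$, then

$$\mathrm{Reg}_T=\mathcal O_\alpha\big(RM(\sqrt T+m\log(e+m))\big),$$

whereas (4) has order $RM\sqrt{mT}$. The range of delays known to preserve the optimal rate grows from $m=\mathcal O(1)$ to $m=\mathcal O(\sqrt T/\log T)$. By Proposition 1, no algorithm preserves it for $m\gg\sqrt T$.

**Equally frequent features.** Let $M_j\equiv M$, $|S|=s$, and $p_j=s/d$, and take $r_j=s$. For $T\ge\max\{m,d/s\}$, the minimax regret is, up to logarithms,

$$RM\Big(\sqrt{sdT}+\min\big\{s\sqrt{mT},\ s^{5/4}m\big\}\Big).$$

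The largest harmless delay is therefore $\max\{d/s,\ \sqrt{dT}/s^{3/4}\}$, again up to logarithms. The bounds (3) and (4) give only $d/s$.

**Independent features.** Take $r_j=1+\sum_{i\le j}p_i$. If $i_0$ is the last index with $r_{i_0}\le a$, the conditional count in Assumption B is at most $1+\sum_{i\le i_0}p_i\le a$. Given $j\in S$, the rank of $j$ has mean $1+\mu\ge r_j/2$ and variance at most $\mu=\sum_{i<j}p_i$. By Cantelli's inequality, it is at least $r_j/4$ with probability at least $1/2$. These labels therefore lose only a constant factor relative to the rank labels.

We close with the scope of these results. As in [10], the algorithm uses a known bound on the delay. It needs i.i.d. losses: an adversary who repeats each random sign vector for $m$ steps forces the second term of (4), as in [21]. Finally, our optimality claims concern regret. We do not claim that (9) is the best possible final error when its second term dominates.

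## A Proof of Proposition 1

By rescaling, we take $R=1$. We use three families of random instances. In each case, the average regret over the family is a lower bound on the worst-case regret.

**The statistical term.** This part is the standard testing argument, as in [10]. Draw $v$ uniformly from $\{\pm1\}^d$ and put $\beta_j=\frac13\min\{1,(p_jT)^{-1/2}\}$. Given $S$, let the entries $\xi_j$, $j\in S$, be independent signs with means $\beta_jv_j$. For $F(x;\xi)=-\sum_jM_j\xi_jx_j$, the average regret is

$$\sum_{t,j}M_j\beta_j\,\mathbb E\big[\mathbf 1\{j\in S^t\}(1-v_jx_j(t))\big].$$

Condition on $S^t$ and the other coordinates of $v$. The laws of $\xi^1,\dots,\xi^{t-1}$ under $v_j=1$ and $v_j=-1$ have KL divergence at most

$$Tp_j\beta_j\log\frac{1+\beta_j}{1-\beta_j}\le3Tp_j\beta_j^2\le\frac13.$$

By Pinsker's inequality, the conditional mean of $v_jx_j(t)$ is at most $1/2$. Thus $\mathfrak R^*(Q)\ge\mathsf{Stat}/6$.

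**The first $m$ steps.** From now on, $\xi$ is the indicator vector of $S$. The loss $\sum_{j\in S}M_j(1-v_jx_j)$ is nonnegative on $\mathcal X$ and vanishes at $v$. The first $m$ queries are independent of $v$, so

$$\mathfrak R^*(Q)\ge\min\{m,T\}\sum_jp_jM_j.\tag{10}$$

If $T\le m$, the right side equals $\mathsf{Del}$ and we are done. Assume $T>m$ and put $K=\min\{T/m,s\}$, so that $e^L=10^5(mK)^5$.

**Hiding $k$ directions.** Fix an integer $1\le k\le K$ and set

$$\delta=\frac1{24k},\qquad\gamma=\frac1{\sqrt{2kL}},\qquad n_k=\lceil1152k^2L\rceil.$$

Draw $v_1,\dots,v_k$ independently and uniformly from $\{\pm1\}^d$. For a set $B$ of $q$ coordinates, write $\langle a,a'\rangle_B=q^{-1}\sum_{j\in B}a_ja'_j$. For $0\le b\le k$ and $1\le i\le k$, define the polytopes

$$\begin{aligned}U^b&=\{u\in[-1,1]^B:\ |\langle u,v_l\rangle_B|\le\delta\text{ for }l\le b\},\\ U_i^b&=\{u\in[-1,1]^B:\ \langle u,v_i\rangle_B=-\tfrac12,\ \ |\langle u,v_l\rangle_B|\le\delta\text{ for }l\le b,\ l\ne i\}.\end{aligned}$$

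Let $W^b(x)$ and $N_i^b(x)$ be the maxima of $\langle u,x\rangle_B$ over $U^b$ and $U_i^b$, respectively, with $\max\emptyset=-\infty$. Set

$$G_B^b(x)=\max_{i\le\min\{b+1,k\}}\Big\{N_i^b(x)+\Big(2-\frac ik\Big)W^b(x)\Big\}.\tag{11}$$

This function is either finite and convex or identically $-\infty$. For $b<k$, it depends only on $v_1,\dots,v_{b+1}$.

In the finite case, we select a subgradient as follows. Take the smallest maximizing index $i$ and the maximizers $u\in U_i^b$ and $u'\in U^b$ of least Euclidean norm, and report $(u+(2-i/k)u')/q$. This vector is supported on $B$ and has entries of size at most $3/q$.

**Lemma 5.** *Let $b<k$, and let $x$ be a function of $v_1,\dots,v_b$. With probability at least $1-6k^2e^{-q\delta^2/2}$, we have $G_B^k(x)=G_B^b(x)\ge0$, and the two selected subgradients agree.*

The proof is in Section A.1.

**A common minimizer.** Let $\bar x=\gamma\sum_lv_l$, and let $x^\circ$ be its coordinatewise projection onto $\mathcal X$. The constraints defining the polytopes give $W^k(\bar x)\le\gamma k\delta$ and $N_i^k(\bar x)\le\gamma(k\delta-\frac12)$. Hence

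$$G_B^k(x^\circ)\le-\frac{3\gamma}8+\frac3q\sum_{j\in B}\big[|\bar x_j|-1\big]_+.$$

The summands are independent and lie in $[0,\gamma k]$. By Hoeffding's inequality, each has mean at most $2\gamma ke^{-L}\le\gamma/48$. A second application shows that their average exceeds its mean by more than $\gamma k\delta/2=\gamma/48$ with probability at most $e^{-q\delta^2/2}$. Call $B$ *good* if $G_B^k(x^\circ)\le-\gamma/4$. We have shown that

$$\mathbb P(B\text{ is not good})\le e^{-q\delta^2/2}.\tag{12}$$

Define $H_B=[G_B^k+\gamma/4]_+$ if $B$ is good, and $H_B=0$ otherwise. We report the subgradient selected above where $H_B>0$, and zero elsewhere. Every $H_B$ is convex and nonnegative, and vanishes at $x^\circ$.

**Assembling the loss.** For $S=\{j_1<\dots<j_{|S|}\}$, put $B_q=\{j_1,\dots,j_q\}$, $\mu_q=M_{j_q}$, and $\mu_{|S|+1}=0$. Let

$$F(x;\xi)=\frac13\sum_{q=n_k}^{|S|}q\,(\mu_q-\mu_{q+1})\,H_{B_q}(x),$$

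with the corresponding sum of subgradients. Its subgradient in coordinate $j_a$ has size at most $\sum_{q\ge a}(\mu_q-\mu_{q+1})=M_{j_a}$. This is therefore a valid instance, and $f(x^*)=0$. Summation by parts gives

$$w(S):=\sum_{q=n_k}^{|S|}q\,(\mu_q-\mu_{q+1})\ \ge\ \sum_{j\in S}M_j\mathbf 1\{\mathrm{rk}_S(j)\ge n_k\}.$$

**Bounding the information revealed.** Condition on all supports and on the algorithm's randomness. Consider an auxiliary run of $km\le T$ steps in which steps $bm+1,\dots,(b+1)m$ are answered using $[G_B^b+\gamma/4]_+$ in place of $H_B$. These steps receive feedback only from steps up to $bm$. By induction on $b$, their query points are functions of $v_1,\dots,v_b$.

Apply Lemma 5 and (12) to each auxiliary query and each set $B_q$ in its loss. The total failure probability is at most

$$km\sum_{q\ge n_k}7k^2e^{-q\delta^2/2}\le\frac{28mk^3}{\delta^2}e^{-L}=16128\,mk^5e^{-L}\le\frac12.$$

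If no failure occurs, induction on $t$ shows that the true run and the auxiliary run coincide. Each step $t\le km$ then has loss at least $\gamma w(S^t)/12$. All losses are nonnegative, so averaging over the supports yields

$$\mathfrak R^*(Q)\ge\frac{km\gamma}{24}\,\mathbb E\,w(S)\ge\frac m{34}\sqrt{\frac kL}\ \mathbb E\sum_{j\in S}M_j\mathbf 1\{\mathrm{rk}_S(j)\ge n_k\}.\tag{13}$$

**Combining the scales.** For $1\le a\le s$, let $\kappa=\min\{K,\sqrt{a/(1153L)}\}$. Then

$$\min\{\sqrt{mT},ma^{1/4}\}\le m(1153L)^{1/4}\sqrt\kappa.$$

If $\kappa\ge1$, the largest power of two $k\le\kappa$ satisfies $n_k\le a$ and $\kappa\le2k$. Thus in all cases

$$\sqrt\kappa\le1+\sum_{k\in\{1,2,4,\dots\},\ k\le K}\sqrt{2k}\ \mathbf 1\{a\ge n_k\}.$$

Take $a=\mathrm{rk}_S(j)$, multiply by $M_j$, sum over $j\in S$, and take expectations. By (10) and (13),

$$\mathsf{Del}\le(1153L)^{1/4}\Big(1+34\sqrt{2L}\,(1+\log_2K)\Big)\mathfrak R^*(Q)\le CL^{7/4}\,\mathfrak R^*(Q).$$

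Together with the bound for the statistical term, this proves the proposition. □

### A.1 Proof of Lemma 5

Condition on $v_1,\dots,v_b$, and write $W=W^b(x)\ge0$. For a sign vector $v$, define

$$\Psi(v)=\min_{|\tau|\le4W}\big\{W^b(x-\tau v)-\tau/2\big\},$$

and let $\bar\Psi$ be its mean for uniform $v$. We require the following three properties.

(a) The least-norm maximizer $u$ defining $W^b(x)$ satisfies $|\langle u,v_l\rangle_B|\le\delta$ for all $l>b$. For each nonempty $U_i^b$, the least-norm maximizer defining $N_i^b(x)$ satisfies the same inequality for all $l>b$ with $l\ne i$.

(b) $|\langle v_i,v_l\rangle_B|\le\delta$ whenever $l\le b<i$.

(c) $|\Psi(v_i)-\bar\Psi|\le4\delta W$ for all $i>b$.

Each inequality in (a) and (b) pairs a uniform sign vector with an independent vector in $[-1,1]^B$. By Hoeffding's inequality, it fails with probability at most $2e^{-q\delta^2/2}$. Flipping one sign changes $\Psi$ by at most $8W/q$, so the bounded differences inequality gives the same failure probability in (c). (If $W=0$, then $\Psi$ is constant.) There are at most $3k^2$ inequalities. Suppose that all of them hold.

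By (a), the maximizers over $U^b$ and $U_i^b$ lie in the smaller sets $U^k$ and $U_i^k$. Thus $W^k(x)=W$ and $N_i^k(x)=N_i^b(x)$ for every $i$, with the same least-norm maximizers.

Now let $i>b$. By (b), $\pm v_i\in U^b$ and $-v_i/2\in U_i^b$. Consequently $|\langle v_i,x\rangle_B|\le W$ and $N_i^b(x)\ge-W/2$. Linear programming duality, applied to the equality constraint, gives

$$N_i^b(x)=\min_{\tau\in\mathbb R}\big\{W^b(x-\tau v_i)-\tau/2\big\}.$$

Since $\pm v_i\in U^b$, the expression in braces is at least $|\tau|/2-W$. It equals $W$ at $\tau=0$, so the minimum is attained with $|\tau|\le4W$. Therefore $N_i^b(x)=\Psi(v_i)$, and (c) implies

$$N_i^b(x)\le N_{b+1}^b(x)+8\delta W\le N_{b+1}^b(x)+W/k.$$

It follows that no term with $i>b+1$ in the maximum defining $G_B^k(x)$ exceeds the term with index $b+1$. The smallest maximizing index is thus at most $b+1$, so the values and selected subgradients agree. Finally, the term with index $b+1$ is at least $-W/2+W\ge0$. □

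## B Proof of Theorem 3

We again take $R=1$. We first describe the smoothed objectives, then bound the error at one stage of a lane, and finally sum over steps.

**The smoothed objectives.** Define

$$X_k(y)_j=(1-\rho_{k,j})y_j+\rho_{k,j}Z_j,\qquad f_k(y)=\mathbb E\,F(X_k(y);\xi),\qquad\Lambda_k=\mathbb E\sum_{j\in S}M_j\lambda_k(r_j).$$

We use $f_k$ on the enlarged cube $\mathcal X_k=\{y:\|y\|_\infty\le1+16/k\}$. Either $\rho_{k,j}=1$ or $\rho_{k,j}\ge32/k$. In both cases, $|X_k(y)_j|\le1-\rho_{k,j}^2/2$ for $y\in\mathcal X_k$. Hence $f_k$ is defined and convex there, with subgradient

$$\nabla f_k(y)_j:=\mathbb E\big[(1-\rho_{k,j})\,g_j(X_k(y);\xi)\big].$$

Suppose that $X,X'\in\mathcal X$ are functions of $(r,Z)$ satisfying $|X_j-X'_j|\le a\lambda_k(r_j)$ for a constant $a$. The subgradient inequality at each point and Assumption B give

$$|\mathbb EF(X;\xi)-\mathbb EF(X';\xi)|\le a\Lambda_k.$$

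The sequence $\lambda_k$ is nonincreasing and $k\lambda_k$ is nondecreasing, so $0\le\lambda_{k-1}-\lambda_k\le\lambda_k/(k-1)$. Also, $|y_j-Z_j|$ is at most $3/2$ on $\mathcal X$, and at most $10$ on $\mathcal X_k$ for $k\ge2$. We obtain

$$|f_k-f|\le48\Lambda_k\ \text{ on }\mathcal X,\qquad|f_k-f_{k-1}|\le\frac{320\Lambda_k}{k-1}\ \text{ on }\mathcal X_k\quad(k\ge2).\tag{14}$$

The next lemma is the step that removes the dimension. Its coefficients depend on the law of $S$, but the algorithm does not need to know them.

**Lemma 6.** *Let $b_{k,j}=M_j\,P(j\in S,\ r_j>k^2)$. There are numbers $D_{k,j}\ge0$, nondecreasing in $k$ and satisfying $\sum_jD_{k,j}\le3k\Lambda_k$, such that for all $y,y+v\in\mathcal X_k$,*

$$f_k(y+v)\le f_k(y)+\langle\nabla f_k(y),v\rangle+\omega_k(v),\qquad\omega_k(v):=\sum_j\big(kD_{k,j}v_j^2+2b_{k,j}|v_j|\big).$$

We also use a scale-free form of the standard bound for optimistic dual averaging; compare [19, 20].

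**Lemma 7.** *For any vectors $h_1,h_2,\dots$, the recursion (7) satisfies*

$$\sum_{l=1}^kl\,\langle h_l,u_l-x^*\rangle\le4\sum_j\sqrt{V_{k,j}}.$$

The two lemmas are proved in Sections B.1 and B.2.

**The error at one stage.** Fix a lane and a stage $k$. Write

$$A_l=\frac{l(l+1)}2,\qquad\nabla_l=\nabla f_l(y_l),\qquad\Delta_l=f_l(y_l)-f(x^*).$$

Convexity and (14) give

$$\Delta_l\le\langle\nabla_l,y_l-x^*\rangle+48\Lambda_l.$$

For $l\ge2$, let $v_l$ be any vector with $\|v_l\|_\infty\le16/l$. Bound $f_l(y_{l-1}+v_l)$ from below by convexity at $y_l$. Bound it from above by (14) and by Lemma 6 for $f_{l-1}$ at $y_{l-1}$. Comparing the two bounds yields

$$\Delta_l-\Delta_{l-1}\le\langle\nabla_l,y_l-y_{l-1}\rangle-\langle\nabla_l-\nabla_{l-1},v_l\rangle+\omega_{l-1}(v_l)+\frac{320\Lambda_l}{l-1}.$$

Multiply these two inequalities by $l$ and $A_{l-1}$, respectively, and sum over $l$. Since $A_ly_l-A_{l-1}y_{l-1}=lu_l$ and $l\Lambda_l\le k\Lambda_k$,

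$$\begin{aligned}A_k\Delta_k\le{}&\sum_{l=1}^kl\langle\nabla_l,u_l-x^*\rangle-\sum_{l=2}^kA_{l-1}\langle\nabla_l-\nabla_{l-1},v_l\rangle\\&+\sum_{l=2}^kA_{l-1}\omega_{l-1}(v_l)+208k^2\Lambda_k.\end{aligned}\tag{15}$$

This holds on every sample path, so we may choose the $v_l$ after seeing the whole path. Set

$$Y_j=\Big(\sum_{l=2}^kl^2(\nabla_{l,j}-\nabla_{l-1,j})^2\Big)^{1/2},\qquad\theta_{l,j}=\frac{l(\nabla_{l,j}-\nabla_{l-1,j})}{Y_j},\qquad v_{l,j}=\frac{8\theta_{l,j}}{l-1},$$

with $0/0=0$. Then $\sum_l\theta_{l,j}^2\le1$ and $\|v_l\|_\infty\le16/l$. The second sum in (15) equals $4\sum_jY_j$, and the third equals

$$\sum_j\sum_{l=2}^k\big(32\,l\,D_{l-1,j}\theta_{l,j}^2+8\,l\,b_{l-1,j}|\theta_{l,j}|\big).$$

By Lemma 6, the terms involving $D$ total at most $96k^2\Lambda_k$. For any $a\ge1$, Cauchy–Schwarz gives

$$\sum_{l=2}^k|\theta_{l,j}|\,\mathbf 1\{a>(l-1)^2\}\le\min\{\sqrt k,a^{1/4}\}=k\lambda_k(a).$$

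Holding $\theta$ fixed and integrating over the label of an independent sample, we find that the terms involving $b$ total at most $8k^2\Lambda_k$. Therefore

$$A_k\Delta_k\le\sum_{l=1}^kl\langle\nabla_l,u_l-x^*\rangle-4\sum_jY_j+312k^2\Lambda_k.\tag{16}$$

Let $\zeta_l=h_l-\nabla_l$. Given the earlier stages of the lane, $u_l$ is fixed and $h_l$ is an average of $m$ i.i.d. vectors with mean $\nabla_l$. Thus we may replace $\nabla_l$ by $h_l$ in the expectation of the first sum in (16). Assumption B gives $\mathbb E\zeta_{l,j}^2\le p_jM_j^2/m$ and $\mathbb E|\zeta_{l,j}|\le2p_jM_j$, so

$$\mathbb E\Big(\sum_{l\le k}\zeta_{l,j}^2\Big)^{1/2}\le2kM_j\min\Big\{p_j,\sqrt{\frac{p_j}{mk}}\Big\}.$$

By the triangle inequality,

$$\sqrt{V_{k,j}}\le|\nabla_{1,j}|+Y_j+2k\Big(\sum_{l\le k}\zeta_{l,j}^2\Big)^{1/2},$$

and $\sum_j|\nabla_{1,j}|\le\Lambda_1\le k\Lambda_k$. When we apply Lemma 7 in (16), the terms $Y_j$ cancel. Dividing by $A_k\ge k^2/2$ leaves

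$$\mathbb E\Delta_k\le632\,\Lambda_k+32\sum_jM_j\min\Big\{p_j,\sqrt{\frac{p_j}{mk}}\Big\}.\tag{17}$$

**Summing over steps.** The pair $(\xi^t,Z^t)$ is independent of $y(t)$, so the expected regret of step $t$ is exactly $\mathbb E\Delta_{k(t)}$. By (14), $\mathbb E[f(y(t))-f(x^*)]$ exceeds this by at most $48\Lambda_{k(t)}$. Since $k(t)\ge t/(2m)$, inequality (17) proves (9). It also shows that the second term of (17) sums over $t\le T$ to at most $C\,\mathsf{Stat}$.

It remains to sum $\Lambda_{k(t)}$. Fix $j$ with $p_j>0$ and a label value $a$. The bound $\lambda_k(a)\le k^{-1/2}$ gives

$$\sum_{t\le T}\lambda_{k(t)}(a)\le\min\{T,2\sqrt{2mT}\}.$$

For a second bound, split the stages at $k_0=\sqrt a\,(1+mp_j)$. Each stage has $2m$ steps across the two lanes, so the stages $k\le k_0$ contribute at most

$$2m\Big(\sum_{k\le\sqrt a}k^{-1/2}+\sum_{\sqrt a<k\le k_0}\frac{a^{1/4}}k\Big)\le2ma^{1/4}\big(3+\log(1+mp_j)\big).$$

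If $k(t)>k_0$, then $\lambda_{k(t)}(a)\le(mp_jk(t))^{-1/2}\le\sqrt{2/(p_jt)}$. Combining these estimates,

$$\sum_{t\le T}\lambda_{k(t)}(a)\le8\min\big\{T,\sqrt{mT},ma^{1/4}\log(e+mp_j)\big\}+3\min\big\{T,\sqrt{T/p_j}\big\}.$$

Set $a=r_j$, multiply by $M_j\mathbf 1\{j\in S\}$, take expectations, and sum over $j$. The last term contributes $3\,\mathsf{Stat}$. This proves (8) and its counterpart for $y(t)$. □

### B.1 Proof of Lemma 6

Fix $\xi$, abbreviate $\rho_j=\rho_{k,j}$, and let $\phi(y)=\mathbb E_ZF(X_k(y);\xi)$. In the interior of $\mathcal X$, the loss is locally Lipschitz and its gradient equals $g$ almost everywhere. The density of $Z$ is continuously differentiable on $\mathbb R^d$. Thus $\phi$ is twice continuously differentiable near $\mathcal X_k$, and differentiating the density gives

$$\partial_i\partial_j\phi(y)=(1-\rho_j)\frac{1-\rho_i}{\rho_i}\,\mathbb E_Z\big[g_j(X_k(y);\xi)\,\sigma(Z_i)\big],\qquad\sigma(z)=2\pi\tan(\pi z).\tag{18}$$

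The variables $\sigma(Z_i)$ are independent, with mean zero and variance $4\pi^2$. By (2) and symmetry, the Hessian of $\phi$ vanishes outside $S\times S$.

Write $v=v'+v''$, where $v'_j=v_j\mathbf 1\{r_j\le k^2\}$. Convexity at $y+v$ and Taylor's formula give

$$\begin{aligned}\phi(y+v)-\phi(y)-\langle\nabla\phi(y),v\rangle\le{}&\langle\nabla\phi(y+v)-\nabla\phi(y),v''\rangle\\&+\int_0^1(1-\tau)\,\langle v',\nabla^2\phi(y+\tau v')v'\rangle\,d\tau.\end{aligned}\tag{19}$$

By Assumption B, the first term on the right has expectation at most $2\sum_jb_{k,j}|v_j|$.

For the second term, fix $\tau$ and define

$$J=\{j\in S:r_j\le k^2\},\qquad\Gamma_j^2=\mathbb E_Z\,g_j(X_k(y+\tau v');\xi)^2,\qquad\Sigma_j=\sum_{i\in J:\,r_i\le r_j}v_i^2r_i^{-1/2}.$$

We charge each pair of coordinates to the one with the larger label. Let $\kappa_{ij}$ equal $1$, $\frac12$, or $0$ according as $r_i<r_j$, $r_i=r_j$, or $r_i>r_j$. For $i\in J$, definition (6) gives $(1-\rho_i)/\rho_i\le k/(32r_i^{1/4})$. By symmetry, (18), and Cauchy–Schwarz over $Z$,

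$$\begin{aligned}\langle v',\nabla^2\phi(y+\tau v')v'\rangle&=2\sum_{j\in J}v_j\sum_{i\in J}\kappa_{ij}v_i\,\partial_i\partial_j\phi(y+\tau v')\\&\le2k\sum_{j\in J}|v_j|\,\Gamma_j\sqrt{\Sigma_j}\\&\le k\sum_{j\in J}\Big(\frac{r_j^{1/4}\Gamma_j^2}{M_j}v_j^2+M_jr_j^{-1/4}\Sigma_j\Big).\end{aligned}$$

The point $X_k(y+\tau v')$ depends on $\xi$ only through $r$. Assumption B therefore lets us replace $\Gamma_j^2$ by $M_j^2$ when taking expectations. The resulting bound is $k\sum_iD_{k,i}v_i^2$, where

$$D_{k,i}:=\mathbb E\Big[\mathbf 1\{i\in J\}\Big(M_ir_i^{1/4}+r_i^{-1/2}\sum_{j\in J:\,r_j\ge r_i}M_jr_j^{-1/4}\Big)\Big].$$

Taking expectations in (19) proves the inequality in the lemma. The coefficients are nondecreasing in $k$ because $J$ grows with $k$.

To bound their sum, let $\nu(a)=|\{i\in S:r_i\le a\}|$. Then

$$\sum_{i\in S:\,r_i\le r_j}r_i^{-1/2}=\frac{\nu(r_j)}{\sqrt{r_j}}+\frac12\int_1^{r_j}\nu(a)\,a^{-3/2}\,da.$$

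By Assumption B, the expectation of this quantity given $r$ and $j\in S$ is at most $2\sqrt{r_j}$. Exchanging the sums over $i$ and $j$, we conclude that

$$\sum_iD_{k,i}\le3\,\mathbb E\sum_{j\in J}M_jr_j^{1/4}\le3k\Lambda_k.\qquad\square$$

### B.2 Proof of Lemma 7

Define

$$\psi_l(u)=\frac12\sum_j\sqrt{V_{l-1,j}}\,u_j^2,\qquad\Phi_l(u)=\sum_{i<l}i\langle h_i,u\rangle+\psi_l(u),\qquad\epsilon_l=l(h_l-h_{l-1}).$$

The point $u_l$ minimizes the quadratic $\Phi_l+l\langle h_{l-1},\cdot\rangle$ over $\mathcal X$, and $\psi_{l+1}\ge\psi_l$. Hence, for every $u\in\mathcal X$,

$$\Phi_{l+1}(u)\ge\Phi_l(u_l)+l\langle h_l,u_l\rangle+\langle\epsilon_l,u-u_l\rangle+\psi_l(u-u_l).$$

Consider coordinate $j$ of the last two terms, and write $\epsilon=\epsilon_{l,j}$ and $V=V_{l-1,j}$. If $\epsilon=0$, its contribution is nonnegative. Otherwise, since $|u_j-u_{l,j}|\le2$, the negative of its contribution is at most

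$$\min\Big\{2|\epsilon|,\frac{\epsilon^2}{2\sqrt V}\Big\}\le\frac{3\epsilon^2}{|\epsilon|+2\sqrt V}\le3\big(\sqrt{V+\epsilon^2}-\sqrt V\big).$$

It follows that

$$\min_{\mathcal X}\Phi_{l+1}\ge\min_{\mathcal X}\Phi_l+l\langle h_l,u_l\rangle-3\sum_j\big(\sqrt{V_{l,j}}-\sqrt{V_{l-1,j}}\big).$$

We sum this inequality over $l\le k$. Since $\Phi_1=0$ and

$$\min_{\mathcal X}\Phi_{k+1}\le\sum_{l\le k}l\langle h_l,x^*\rangle+\frac12\sum_j\sqrt{V_{k,j}},$$

the lemma follows. □
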